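\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathrm{A}_m}
\newcommand{\D}{\mathrm{D}_m}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\vol}[1]{\lVert #1\rVert_1}

\title{On Optimal Segmentations Under Label Noise:\\ A Short Proof of the Characterization and Sharp Volume Bounds for Accuracy and Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nordstr\"om, Hult, S\"oderberg and L\"ofman determined all segmentations that maximize Dice against a noisy target, and proved that their volume is at least the square of the expected target volume. We give a short, self-contained proof of this theorem with no regularity assumption on the noise. It has three steps: (i) the classical linearization of a ratio gives the existence and the form of all maximizers at once, (ii) the volume bound follows in one line from a comparison with the segmentation that selects the whole image and (iii) sharpness follows from a tie between two segmentations. Their other four theorems then take a few lines each.
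\end{abstract}

\section{Introduction}
When annotators disagree about the outline of a structure, the target can be described by a function $m$ that gives the probability of each site being labeled as foreground. If the image has volume one, the integral $\mu$ of $m$ is the expected fraction of the image occupied by the target. A segmentation that is optimal for a given metric need not have volume $\mu$, which matters whenever segmentations are used to measure size.

Nordstr\"om et al.~\cite{source} quantified this effect for Accuracy and Dice. Their central result, Theorem~2 both there and here, concerns Dice. It says that the maximizers are obtained by thresholding $m$ at half the optimal score, with ties broken arbitrarily, that their volumes lie in $[\mu^2,1]$, and that neither endpoint can be improved.

Their proof first optimizes at each fixed volume and writes the result as an integral of a quantile function. It then differentiates with respect to the volume, studies an auxiliary function that has the sign of the derivative, and identifies the optimal volumes in three separate cases. The bound and its sharpness are also derived from the auxiliary function. This paper shows that the whole optimization over volumes can be skipped.

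\paragraph{Contributions:}
The five theorems of~\cite{source} are proved at full strength without derivatives, quantile integrals or the solution of a fixed-point equation. The main simplification is that the bound $\mu^2$ needs no information about the form of a maximizer: it holds for every segmentation that scores at least as well as the whole image. The characterization is obtained by a classical device, arranged so that neither existence nor ties need separate treatment.

\section{Related work}
Dice corresponds to the $\mathrm{F}_1$-score in binary classification, where the optimal threshold was studied by Zhao et al.~\cite{zhao} and identified as half the optimal score by Lipton et al.~\cite{lipton}. The shortest earlier argument known to us that explicitly accounts for all maximizers, for arbitrary $m$, is that of Chzhen~\cite[Appendix~A]{chzhen}. In the present notation, it constructs a root of $\theta\mu=\int(m-\theta)_+$, computes the score of the associated threshold rule, and then derives a formula for the excess score of any other rule. Della Vecchia~\cite{dv} treats general linear-fractional metrics by a fixed-point equation, assuming that the distribution of $m$ has a density. Neither argument addresses the volume bound. That bound was extended to soft segmentations in~\cite{soft}, building in part on~\cite{source}.

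The individual ingredients used below are known. Replacing a ratio by a difference is due to Jagannathan~\cite{jag} and Dinkelbach~\cite{dink}. It was applied to $\mathrm{F}$-measures by Parambath et al.~\cite{param} and to ratios of linear metrics by Narasimhan et al.~\cite{nara}. Lemma~\ref{lem} is the Neyman--Pearson argument, also called the bathtub principle~\cite[Theorem~1.14]{lieb}. The rule that labels everything positive is discussed in~\cite{lipton}, and the bound on Dice in terms of the two volumes appears, for binary targets, in Zhang and Bagci~\cite{zhang}. We have not seen these last two observations combined to give the bound $\mu^2$. The extremal examples come from~\cite{source}, and only their verification is changed. No result from any of these works is assumed in the proofs.

\section{Preliminaries}
We use the setting of~\cite{source}. Let $\lambda$ be Lebesgue measure on $\Omega=[0,1]^n$, $n\ge1$, and write $\int f$ for $\int_\Omega f\,d\lambda$. Let $\cS$ and $\cM$ be the sets of measurable functions from $\Omega$ to $\{0,1\}$ and to $[0,1]$, called segmentations and marginal functions. Functions are identified and compared $\lambda$-a.e. The volume of $s$ is $\vol{s}$, and $\cS_v$ is the set of segmentations of volume $v$. We write $I\{\cdot\}$ for an indicator, $\omega_1$ for the first coordinate of $\omega\in\Omega$, and $\mu\doteq\vol{m}$.

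\begin{definition}
The Accuracy of $s\in\cS$ against $m\in\cM$ is
\[
\A(s)\doteq\int\big[sm+(1-s)(1-m)\big].
\]
\end{definition}

\begin{definition}
The Dice score of $s\in\cS$ against $m\in\cM$ is
\[
\D(s)\doteq\frac{2\int sm}{\vol{s}+\mu}.
\]
If $s=m=0$, the quotient may be assigned any fixed value in $[0,1]$.
\end{definition}

Put $\theta\doteq\frac12\sup_{s\in\cS}\D(s)$. Since $2sm\le s+m$, we have $0\le\theta\le1/2$. For a threshold $\tau\in[0,1]$, define
\[
\cT_\tau\doteq\big\{s\in\cS:\ I\{m>\tau\}\le s\le I\{m\ge\tau\}\big\},
\qquad
\cV_\tau\doteq\big[\lambda(m>\tau),\,\lambda(m\ge\tau)\big].
\]

The following notation is needed only to state the results in their original form. For $t,v\in[0,1]$, let $F_m(t)\doteq\lambda(1-m\le t)$, with $F_m(0-)=0$, and let $F_m^{-1}(v)\doteq\inf\{t\in[0,1]:F_m(t)\ge v\}$. Then
\begin{equation}\label{eq:F}
F_m(t-)=\lambda(m>1-t),\qquad F_m(t)=\lambda(m\ge1-t).
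\end{equation}
With $q(v)\doteq1-F_m^{-1}(v)$, the class $\cS_{m,v}$ of~\cite{source} consists of the segmentations of volume $v$ that equal $0$ on $\{m<q(v)\}$ and $1$ on $\{m>q(v)\}$. That is,
\[
\cS_{m,v}\doteq\cS_v\cap\cT_{q(v)}.
\]

\section{Main results}
The theorems are numbered as in~\cite{source}, and complete proofs are in Appendix~\ref{app}. Both metrics are reduced to the linear functional
\[
J_\tau(s)\doteq\int s\,(m-\tau),
\]
which can be maximized one site at a time.

\begin{lemma}\label{lem}
Let $m\in\cM$ and $\tau\in[0,1]$.
\begin{enumerate}
\item[(i)] The set of maximizers of $J_\tau$ over $\cS$ is $\cT_\tau$.
\item[(ii)] For $v\in[0,1]$, the set of maximizers of $\int sm$ over $\cS_v$ is $\cS_{m,v}$. Moreover, $\cT_\tau=\bigcup_{v\in\cV_\tau}\cS_{m,v}$.
\end{enumerate}
\end{lemma}
In the next two theorems, part (ii) serves only to rewrite the answer in the notation of~\cite{source}. We begin with Accuracy.

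\begin{theorem}\label{thm:acc}
Let $m\in\cM$. The set of maximizers of $\A$ is $\cT_{1/2}=\bigcup_{v\in\cV^{\A}}\cS_{m,v}$, where
\[
\cV^{\A}\doteq[F_m(1/2-),F_m(1/2)]\subseteq[\max\{2\mu-1,0\},\,\min\{2\mu,1\}].
\]
For every $\mu\in[0,1]$, the inclusion is an equality for some $m$ with $\vol{m}=\mu$.
\end{theorem}
Accuracy is an increasing affine function of $J_{1/2}$, and its maximizers satisfy $2m-1\le s\le2m$ pointwise. The main theorem is the counterpart for Dice.

\begin{theorem}\label{thm:dice}
Let $m\in\cM$. The set of maximizers of $\D$ is $\cT_\theta=\bigcup_{v\in\cV^{\D}}\cS_{m,v}$, where
\[
\cV^{\D}\doteq[F_m((1-\theta)-),F_m(1-\theta)]\subseteq[\mu^2,1].
\]
For every $\mu\in(0,1]$, the inclusion is an equality for some $m$ with $\vol{m}=\mu$.
\end{theorem}
Clearing the denominator shows that $\D$ and $J_\theta$ have the same maximizers. Because $\theta$ is defined as a supremum, no root has to be constructed and no candidate has to be scored. For the bound, a segmentation of volume less than $\mu^2$ loses to the whole image even if it lies entirely inside $\{m=1\}$. In the extremal example, such a segmentation of volume exactly $\mu^2$ ties with the whole image.

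The next theorem compares the two metrics.
\begin{theorem}\label{thm:rel}
Every $m\in\cM$ satisfies $\sup\cV^{\A}\le\inf\cV^{\D}$.
\end{theorem}
The reason is that $\theta<1/2$ unless $m$ is binary. The last two theorems are immediate from Lemma~\ref{lem}(ii).

\begin{theorem}\label{thm:con}
Let $m\in\cM$ and $v\in[0,1]$. Over $\cS_v$, both $\A$ and $\D$ have $\cS_{m,v}$ as their set of maximizers.
\end{theorem}

\begin{theorem}\label{thm:thr}
Let $m\in\cM$ and $t\in[0,1]$. The segmentations $s_0=I\{m>1-t\}$ and $s_1=I\{m\ge1-t\}$ have volumes $F_m(t-)$ and $F_m(t)$. A segmentation $s$ lies in $\bigcup_{v\in[F_m(t-),F_m(t)]}\cS_{m,v}$ if and only if $s_0\le s\le s_1$.
\end{theorem}

\section{Conclusion}
The description of the Dice-optimal segmentations rests on one identity, and their sharp volume bound rests on one comparison. The two arguments are independent. The comparison also explains the square: $\mu^2$ is the smallest volume at which a segmentation can match the score of the whole image.

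\paragraph{Limitations:}
The theorems are those of~\cite{source}, and the contribution lies in the proofs. As in that paper, Dice is computed against the marginal function. The expected Dice score against a random label is in general a different quantity and is not treated here.

\appendix
\section{Proofs}\label{app}

\subsection{Generalities}
By~\eqref{eq:F}, $\cV^{\A}=\cV_{1/2}$ and $\cV^{\D}=\cV_\theta$. Two facts about these intervals are used.
\begin{enumerate}
\item[(a)] \emph{The set of volumes of elements of $\cT_\tau$ is $\cV_\tau$.} These volumes lie in $\cV_\tau$ by definition. The volume of $I\{m>\tau\}+I\{m=\tau,\ \omega_1\le r\}$ moves continuously from one endpoint to the other as $r$ goes from $0$ to $1$.
\item[(b)] \emph{Every $v\in[0,1]$ lies in $\cV_{q(v)}$.} For $t=F_m^{-1}(v)$, the definition of the infimum and the right-continuity of $F_m$ give $F_m(t-)\le v\le F_m(t)$. Now use~\eqref{eq:F}.
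\end{enumerate}

\subsection{Proof of Lemma~\ref{lem}}
\paragraph{Part 1, optimality.}
At each site, $s(m-\tau)\le\max\{m-\tau,0\}$. Equality holds a.e.\ exactly when $s=1$ on $\{m>\tau\}$ and $s=0$ on $\{m<\tau\}$, that is, when $s$ lies in the nonempty set $\cT_\tau$. Integration gives (i).

\paragraph{Part 2, fixed volume.}
Let $v\in\cV_\tau$. By (a) and (i), $\cS_v$ contains a global maximizer of $J_\tau$. On $\cS_v$ we have $\int sm=J_\tau(s)+\tau v$, so
\[
\operatorname*{arg\,max}_{s\in\cS_v}\int sm=\cS_v\cap\cT_\tau .
\]
By (b), for any $v\in[0,1]$ we may take $\tau=q(v)$, which shows that the left side is $\cS_{m,v}$. Hence $\cS_v\cap\cT_\tau=\cS_{m,v}$ whenever $v\in\cV_\tau$. Taking the union over $v\in\cV_\tau$ and using (a) completes (ii).\qed

\subsection{Proof of Theorem~\ref{thm:acc}}
\paragraph{Part 1, characterization.}
Expanding the definition gives $\A(s)=1-\mu+2J_{1/2}(s)$. Apply Lemma~\ref{lem}.

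\paragraph{Part 2, bounds.}
If $s\in\cT_{1/2}$, then $m\ge1/2$ where $s=1$ and $m\le1/2$ where $s=0$. Thus $2m-1\le s\le2m$. Integrate, and use $0\le\vol{s}\le1$.

\paragraph{Part 3, sharpness.}
Given $\mu\in[0,1]$, put $a=\max\{2\mu-1,0\}$, $b=\min\{2\mu,1\}$ and $m=\frac12I\{\omega_1\le a\}+\frac12I\{\omega_1\le b\}$. Then $\vol{m}=(a+b)/2=\mu$ and $\cV_{1/2}=[a,b]$.\qed

\subsection{Proof of Theorem~\ref{thm:dice}}
Assume $\mu>0$. The degenerate case $m=0$ is checked at the end.

\paragraph{Part 1, characterization.}
By the definition of Dice, every $s\in\cS$ satisfies
\begin{equation}\label{eq:key}
\theta\mu-J_\theta(s)=\big(\vol{s}+\mu\big)\big(\theta-\tfrac12\D(s)\big).
\end{equation}
The first factor on the right lies in $(0,2]$. The second is nonnegative and has infimum zero, by the definition of $\theta$. Therefore $\sup_{s\in\cS}J_\theta(s)=\theta\mu$, and $s$ attains this supremum exactly when $\D(s)=2\theta$. So $\D$ and $J_\theta$ have the same maximizers, and Lemma~\ref{lem} identifies them.

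\paragraph{Part 2, bounds.}
Let $s$ be a maximizer and $v\le 1$ its volume. It scores at least as well as the constant segmentation $1$, and $\int sm\le v$. Hence
\[
\frac{2\mu}{1+\mu}=\D(1)\le\D(s)\le\frac{2v}{v+\mu}.
\]
Cross-multiplying gives $\mu v+\mu^2\le v+\mu v$, that is, $\mu^2\le v$.

\paragraph{Part 3, sharpness.}
Given $\mu\in(0,1]$, let $e=I\{\omega_1\le\mu^2\}$ and $m=e+\frac{\mu}{1+\mu}(1-e)$. Then $\vol{m}=\mu^2+\mu(1-\mu)=\mu$. By Part~1, $I\{m\ge\theta\}$ is a maximizer, and for this $m$ it equals either $e$ or $1$. Since
\[
\D(e)=\frac{2\mu^2}{\mu^2+\mu}=\frac{2\mu}{1+\mu}=\D(1),
\]
both are maximizers. Their volumes are $\mu^2$ and $1$, so $\cV^{\D}=[\mu^2,1]$.

\medskip
Finally, if $m=0$, the bounds are trivial and every $s\ne0$ scores zero. If $\D(0)=0$, then $\theta=0$ and the set of maximizers is $\cS=\cT_0$. If $\D(0)>0$, then $\theta>0$ and it is $\{0\}=\cT_\theta$.\qed

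\subsection{Proof of Theorem~\ref{thm:rel}}
The claim is that $\lambda(m\ge1/2)\le\lambda(m>\theta)$. This is clear if $\theta<1/2$ or $m=0$. Otherwise $\mu>0$ and $\theta=1/2$, so Theorem~\ref{thm:dice} provides an $s$ with $\D(s)=1$. Then $\int|s-m|=\int(s+m-2sm)=0$. Hence $m$ is binary and the two measures are equal.\qed

\subsection{Proof of Theorem~\ref{thm:con}}
For $v>0$, on $\cS_v$ both $\A(s)=1-\mu-v+2\int sm$ and $\D(s)=\frac{2}{v+\mu}\int sm$ are strictly increasing functions of $\int sm$, so Lemma~\ref{lem}(ii) applies. For $v=0$, we have $\cS_0=\cS_{m,0}=\{0\}$.\qed

\subsection{Proof of Theorem~\ref{thm:thr}}
The volumes are given by~\eqref{eq:F}. The equivalence is Lemma~\ref{lem}(ii) with $\tau=1-t$.\qed

\end{document}
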